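\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Conditions}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Matrix geometric approach for dissipative random walks in the orthant: stability condition and spectrum under the equilibrium distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kapodistria and Palmowski showed that, for a class of nearest neighbour walks in the quadrant, the infinite rate matrix $\bm R$ has a discrete spectrum under the equilibrium vector $\bm\pi_1$. We extend their theorem to every dimension, to bounded jumps and to a finite background process. We assume that the rates depend on each coordinate only up to a threshold, and that a weighted sum of any two large coordinates can decrease but cannot increase. For stable walks of this kind, $\bm\pi_1(\alpha\bm I-\bm R)^{-1}$ continues meromorphically to $\C\setminus\{0\}$. Its poles are eigenvalues of $\bm R$, they are $\kappa$-summable for some $\kappa<\infty$, and they give an asymptotic expansion of the equilibrium distribution to all orders. If some state is accessible from all others, stability is equivalent to Neuts' drift condition in each direction. For unmodulated planar walks with non-degenerate steps and a negative drift component, the restriction on the steps is also necessary for meromorphy to hold under every stable boundary behaviour. An example shows that the number of poles can grow like a power and that the series of product-forms can diverge at every level.\\

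\noindent{\bf Keywords}: Random walks in the orthant; Matrix geometric approach; Spectrum; Meromorphic continuation; Drift condition; Compensation approach.
\end{abstract}

\section{Introduction}
Our aim is to identify a general class of random walks whose equilibrium distribution is governed by a discrete set of eigenvalues of the rate matrix. If one coordinate of a walk in the orthant serves as the level, the walk is a Quasi-Birth-Death (QBD) process with infinitely many phases. Its equilibrium vectors satisfy $\bm\pi_{k+1}=\bm\pi_k\bm R$, $k\ge1$, and are therefore encoded in the function $\bm\pi_1(\alpha\bm I-\bm R)^{-1}$. Kapodistria and Palmowski \cite{KP} described the singularities of this function for planar walks whose equilibrium distribution was already known as a series of product-forms. We derive the spectral properties directly from the transition structure. This works in any dimension, and also when the series diverges.

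\subsection{Literature overview}
Meromorphic continuation of an equilibrium generating function goes back to Kingman's study of the shortest queue \cite{Kingman}. For planar nearest neighbour walks without interior steps to the North, North-East and East, Adan, Wessels and Zijm \cite{AWZ} constructed the equilibrium distribution by the compensation approach, and Cohen \cite{Cohen} represented its generating function by meromorphic functions. Necessary conditions for sums of product-forms in the nearest neighbour setting are given in \cite{CBG}, and finite sums are studied in \cite{AD}.

Beyond this class, compensation has been carried out for particular queues, such as those in \cite{AKL,Selen}. It has also been used for harmonic functions \cite{HRT} and for degenerate reflected Brownian motion, see \cite{Franceschi}. In higher dimensions the closest work is that of van Houtum, Adan, Wessels and Zijm \cite{HAWZ}. The idea of imposing the planar restriction on every pair of coordinates is theirs. Their construction concerns unmodulated nearest neighbour walks and needs the \emph{projection property}, by which the interior rates determine the boundary rates. We make none of these three restrictions, but we do not obtain their explicit formulas.

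Regarding the matrix $\bm R$, its eigenvalues and the associated decay rates are studied in \cite{KST,MT}, and by censoring in \cite{HZL}. For general planar walks, with or without modulation, the leading term of the tail is obtained in \cite{KM,Miyazawa,OK}. We borrow from these works the use of censoring and the idea of enlarging the domains of the generating functions in turn. Our stability analysis uses the induced chains and the Lyapunov function method of \cite{FMM}.

\subsection{Background: nearest neighbour walks in the plane}
Theorem 5.1 of \cite{KP} concerns the walks of \cite{AWZ}. It states that, under $\bm\pi_1$, the spectrum of $\bm R$ is countable and accumulates only at $0$, and that its nonzero points are eigenvalues and poles of the resolvent. The proof starts from the convergent series $\bm\pi_k=\sum_j\alpha_j^k\bm p_j$, which gives
\begin{equation}\label{KPformula}
\bm\pi_1(\alpha\bm I-\bm R)^{-1}=\sum_j\frac{\alpha_j}{\alpha-\alpha_j}\,\bm p_j .
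\end{equation}

Our main result, Theorem \ref{main}, establishes these spectral properties for all stable walks that satisfy Conditions \ref{cond} below. It also strengthens countability to $\sum_j|\alpha_j|^\kappa\le1$ for some $\kappa$, and shows that the joint generating function is meromorphic on $\C^d$. As in \cite{KP}, the statement concerns the spectrum under $\bm\pi_1$. The full spectrum of an infinite rate matrix may contain a continuum, cf.\ \cite{KST}.

Section \ref{model} introduces the walks and Section \ref{stability} characterises their stability. Section \ref{analysis} contains the two analytic lemmas from which the main theorem is deduced in Section \ref{properties}. Section \ref{necessity} proves a converse in the plane, Section \ref{example} gives an example in which \eqref{KPformula} fails, and Section \ref{conclusions} concludes.

\section{Model description}\label{model}
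Consider a Markov process with generator $\bm Q$ on $\Z_+^d\times E$, where $d\ge1$ and $E$ is a finite set of background states. A transition from $(n,e)$ to $(n+s,e')$ has \emph{step} $s\in\Z^d$.

\begin{condition}\label{cond}
There are integers $b,L\ge1$ and weights $a_1,\dots,a_d\in(0,1]$ such that:
\begin{description}
\item[Step size:] all steps satisfy $|s_i|\le b$ for every $i$;
\item[Homogeneity:] the rate from $(n,e)$ to $(n+s,e')$ depends on $n$ only through $(\min(n_i,b))_{1\le i\le d}$;
\item[Forbidden steps:] if $i\ne j$ and $n_i,n_j\ge b$, every step from $(n,e)$ satisfies $a_is_i+a_js_j\le0$;
\item[Dissipation:] if $i\ne j$ and $n_i,n_j\ge Lb$, some path of at most $L$ transitions from $(n,e)$ strictly decreases $a_in_i+a_jn_j$.
\end{description}
\end{condition}

The rates are bounded, so we work with the uniformised chain $\bm P=\bm I+\bm Q/\Lambda$, for a large constant $\Lambda$. Discrete time walks are included by taking $\bm Q=\bm P-\bm I$. Let $\tau_o$ be the first time $t\ge1$ at which the chain is in state $o$. The walk is \emph{stable} if, for some $o$, the mean of $\tau_o$ is finite from every state. For irreducible walks this is positive recurrence. A stable walk has a unique equilibrium distribution $\pi$.

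The walks of \cite{KP} have $d=2$, $|E|=1$ and $b=a_1=a_2=1$. In terms of their interior rates, dissipation reads $q_{-1,0}+q_{-1,-1}+q_{0,-1}>0$. The proof in \cite{KP} needs this too: it uses that no root $\beta$ of the kernel equation has $|\beta|=|\alpha|$ when $0<|\alpha|<1$, and without dissipation $\beta=\alpha$ is a root.

An example in dimension $d$ is a switch with $d$ queues. In each time slot every nonempty queue loses one job and at most two jobs arrive in total, with a positive probability of no arrival. Arrivals and routing may depend arbitrarily on the background state and on the truncated queue lengths.

\subsection{QBD structure}
Let level $k$ consist of the states with $kb\le n_1<(k+1)b$, and let $\bm\pi_k$ be the restriction of $\pi$ to it. Any other coordinate could be used instead of the first. From level $1$ onwards the generator has constant blocks $\bm A_{-1},\bm A_0,\bm A_1$, and $\bm R$ is the minimal nonnegative solution of
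\[
\bm A_1+\bm R\bm A_0+\bm R^2\bm A_{-1}=0 .
\]
Its entries are the expected numbers of visits of $\bm P$ to the states of level $2$, from a state of level $1$, before the first return to the levels $0$ and $1$. For a stable walk,
\begin{equation}\label{mg}
\bm\pi_{k+1}=\bm\pi_1\bm R^k,\qquad k\ge0,
\end{equation}
see \cite{Neuts,Tweedie}. The usual last exit argument for \eqref{mg} only needs the recurrent class to meet level $0$. It does so here, since otherwise its translates in direction $1$ would be closed, and a distant translate would not lead to $o$.

\subsection{Induced walks}
For $F\subseteq\{1,\dots,d\}$ with complement $J$, let $\bm P^F$ be the walk on $\Z^F\times\Z_+^J\times E$ that always moves as if $n_i\ge b$ for $i\in F$. Its component $z\in\Z_+^J\times E$ is called the \emph{phase}. The phase process is itself a walk satisfying Conditions \ref{cond}, in dimension $|J|$. Put
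\[
T=Ld^2,\qquad M(z)=\max_{j\in J}a_jn_j,\qquad D=\{z:M(z)\le3Tb\},
\]
with $M=0$ if $J=\emptyset$. The set $D$ is finite. For $i\in F$ put $Y^i=a_in_i+M$. In one step $M$ changes by at most $b$, and $Y^i$ by at most $2b$. We write $M_t$ and $Y^i_t$ for their values at time $t$.

\begin{lem}\label{diss}
There are $\varepsilon_0,\eta\in(0,1]$ with the following property. Start $\bm P^F$ in any state. Call $k$ \emph{far} if $k\in F$ or if initially $n_k\ge Tb$, and let $\sigma_k$ be the increment of $a_kn_k$ over the first $T$ steps. Then there is an event $\mathcal G$ of probability at least $\varepsilon_0$ such that, almost surely:
\begin{itemize}
\item[i)] $\sigma_k+\sigma_l\le-\eta\one_{\mathcal G}$ for all distinct far $k,l$;
\item[ii)] if moreover $K$ is a set of far coordinates other than $k,l$, and $0\le\theta_j\le\theta$, then
\[
\theta(\sigma_k+\sigma_l)+\sum_{j\in K}\theta_j\sigma_j\le-\tfrac12\theta\eta\one_{\mathcal G};
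\]
\item[iii)] if the initial phase is outside $D$, then $M_T-M_0\le\sigma_l$ for some random far $l\in J$, and $Y^i_1\le Y^i_0$ for all $i\in F$.
\end{itemize}
\end{lem}

\begin{proof}
Far coordinates in $J$ are at least $b$ before each of the $T$ steps, and at least $Lb$ up to time $T-L$. Hence the weighted sum of a far pair never increases, and the dissipative paths of all far pairs can be followed one after another. Let $\mathcal G$ be the event that the walk begins in this way. There are finitely many steps and finitely many values of the transition probabilities, so $\varepsilon_0$ and $\eta$ can be chosen uniformly. This gives i).

By i), at most one $\sigma_j$, $j\in K$, is positive, and it is then at most $-(\sigma_k+\sigma_l)/2$. So the left side of ii) is at most $\theta(\sigma_k+\sigma_l)/2$.

For iii), let $l$ attain the maximum $M_t$ at a time $t\le T$. Then $a_ln_l>2Tb$ at time $t$, so $l$ is far, and $M_t-M_0$ is at most the increment of $a_ln_l$. Take $t=T$ and $t=1$.
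\end{proof}

\section{Stability condition}\label{stability}
For a stationary distribution $\nu$ of the phase process of $\bm P^{\{i\}}$, let $\mu_i(\nu)$ be the mean one-step increment of $n_i$ under $\nu$. Neuts' drift condition in direction $i$ is $\mu_i(\nu)<0$ for all such $\nu$. It is vacuous if there is none. To allow an induction on the dimension, we state the criterion for closed sets of states.

\begin{prop}\label{stab}
Assume Conditions \ref{cond}. Let $C$ be a closed set of states, and let $o\in C$ be accessible from every state of $C$. Let $C_i$ be the set of phases $z$ of $\bm P^{\{i\}}$ such that $(n_i,z)\in C$ for infinitely many $n_i$. The following are equivalent:
\begin{itemize}
\item[a)] $\tau_o$ has a finite mean from every state of $C$;
\item[b)] $\mu_i(\nu)<0$ for every $i$ and every stationary distribution $\nu$ supported on $C_i$;
\item[c)] for every $i$ and all large $N$, the walk $\bm P^{\{i\}}$ satisfies $\E_z[Y^i_N-Y^i_0]\le-1$ for all $z\in C_i$;
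\item[d)] $\tau_o$ has a finite exponential moment from every state of $C$.
\end{itemize}
In particular, if some state is accessible from all others, the walk is stable if and only if the drift condition holds in every direction.
\end{prop}

\begin{proof}
By homogeneity, $C_i$ is closed for the phase process. Clearly d) implies a).

\emph{b) implies c).} Put $f(z)=\E_z[Y^i_T-Y^i_0]$. This function is bounded, and $f\le-\varepsilon_0\eta$ outside $D$ by Lemma \ref{diss}. By telescoping,
\[
\sum_{t<N}\E_zf(z_t)=T\,\E_z[Y^i_N-Y^i_0]+O(1)
\]
uniformly in $z$ and $N$. So if c) fails, there are time averages $\nu_k$ of the law of the phase, over horizons tending to infinity and supported on $C_i$, with $\liminf\nu_k(f)\ge0$. A subsequence converges pointwise to a sub-probability measure $\nu$. It is invariant because each phase has finitely many predecessors. Since $f+\varepsilon_0\eta\le0$ outside a finite set, Fatou's lemma gives $\nu(f+\varepsilon_0\eta)\ge\varepsilon_0\eta$. Thus $\nu\neq0$ and $\nu(f)\ge0$, and we normalise $\nu$. Under $\nu$ the bounded variable $M_T-M_0$ has mean zero, by truncation of $M$ and dominated convergence. Hence $Ta_i\mu_i(\nu)=\nu(f)\ge0$, and b) fails.

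\emph{c) implies d).} Fix $N\ge T$ as in c). Let $\Phi$ be the sum of the two largest numbers $a_kn_k$, with $\Phi=a_1n_1$ if $d=1$. Suppose first that two of these numbers initially exceed $3Nb$. Then the two that are largest at time $N$ exceed $Nb$ throughout, and $\Phi_N-\Phi_0\le-\eta\one_{\mathcal G}$. Otherwise there is an $i$ with $a_jn_j\le3Nb$ for all $j\ne i$. Apart from finitely many states of $C$, the phase then lies in $C_i$ and $a_in_i>5Nb$. In that case the walk agrees with $\bm P^{\{i\}}$, and $\Phi=Y^i$, for $N$ steps.

So $\E[\Phi_N-\Phi_0]\le-\varepsilon_0\eta$ outside a finite subset of $C$. The increments are bounded, so there $\E e^{\theta(\Phi_N-\Phi_0)}\le1-\theta\varepsilon_0\eta/2$ for small $\theta>0$. By iteration, the hitting time of the finite subset has a geometric tail. From this subset, $o$ is reached within a fixed number of steps with probability bounded below, and a failed attempt ends in a finite set. Summing over a geometric number of attempts gives d).

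\emph{a) implies b).} By induction we may assume that a) implies d) in dimension $d-1$, since this holds for finite chains. Suppose that b) fails. Then some positive recurrent class $C'\subseteq C_i$ has nonnegative drift. Fix $z_0\in C'$, and let $\rho_m$ and $X_m$ be the duration and the increment of $n_i$ in the $m$-th excursion of the phase from $z_0$. These pairs are i.i.d., with $|X_1|\le b\rho_1$ and $\E X_1\ge0$. By the induction hypothesis, applied to $C'$, the duration $\rho_1$ has an exponential moment.

Suppose that $X_1=0$ almost surely. Along a path whose phases are distinct, $Y^i$ increases by at most $2b|D|$, by Lemma \ref{diss} iii). If $C'$ were infinite, we could follow such a path from $z_0$ to a very distant phase, lower $Y^i$ by more than $4b|D|$ using Lemma \ref{diss} repeatedly, and return to $z_0$ along another such path. This would change $n_i$, which is impossible. So $C'$ is finite, and $n_i$ stays within $b|C'|$ of its initial value. Then $o$ is not accessible from $(k,z_0)\in C$ for large $k$, a contradiction.

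Hence $\E X_1^2>0$. Put $g(x)=x-\sqrt x$. For $x\ge2$ and $|y|\le x/2$ we have $g(x+y)\ge g(x)+g'(x)y+cx^{-3/2}y^2$, with $c>0$ and $g'(x)>0$. The event $b\rho_1>x/2$ has exponentially small probability, so
\begin{equation}\label{sub}
\E[g(x+X_1);\,b\rho_1\le x/2]\ge g(x),\qquad x\ge x_0,
\end{equation}
for some $x_0$. We take $x_0/2$ larger than $b$ and than the $i$-th coordinate of $o$. Start in $(k,z_0)\in C$ with $k>x_0$, and put $U_m=k+X_1+\dots+X_m$. Let $N$ be the first $m\ge1$ with $b\rho_m>U_{m-1}/2$ or $U_m<x_0$. Iterating \eqref{sub} gives
\[
g(k)\le g(x_0)+\E[U_m;\,N>m].
\]
During the first $N-1$ excursions $n_i\ge x_0/2$, so the induced walk agrees with the original walk and avoids $o$. Thus $\E N<\infty$ by a). By Wald's identity $k+\sum_{m\le N}|X_m|$ is integrable, and therefore $\E[U_m;N>m]\to0$. This gives $g(k)\le g(x_0)$, a contradiction.
\end{proof}

\begin{cor}\label{tails}
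For a stable walk satisfying Conditions \ref{cond} there is a $\theta_0>0$ such that
\begin{equation}\label{theta0}
\sum_{n,e}\pi(n,e)\,e^{2\theta_0(n_1+\dots+n_d)}<\infty
\quad\text{and}\quad
\sup_z\sum_{t\ge0}\E_z\,e^{\theta_0(Y^i_t-Y^i_0)}<\infty,
\end{equation}
the latter for each of the walks $\bm P^{\{i\}}$.
\end{cor}

\begin{proof}
Take for $C$ the whole state space. For small $\theta_0$, the first bound follows from d) and the cycle formula for $\pi$, because a cycle from $o$ moves each coordinate by at most $b\tau_o$. By c) and the boundedness of the increments, $\sup_z\E_ze^{\theta_0(Y^i_N-Y^i_0)}<1$ for small $\theta_0$. The Markov property then gives the second bound.
\end{proof}

\section{Equilibrium analysis: Generating functions}\label{analysis}
In this section and the next, the walk is stable and satisfies Conditions \ref{cond}. Fix $\theta_0$ as in \eqref{theta0}, and then $\delta\in(0,\theta_0)$ so small that
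\[
\lambda:=e^{\delta Tb}\big(1-\varepsilon_0+\varepsilon_0e^{-\theta_0\eta/2}\big)<1 .
\]
The \emph{height} of $x\in\C$ in direction $i$ is $h_i(x)=a_i^{-1}\log|x|$. We write $\ell^1(w)$ for the space of row vectors with $\sum_z|u(z)|w(z)<\infty$. On this space a matrix $\bm A$ has norm $\sup_z\sum_{z'}|\bm A(z,z')|w(z')/w(z)$. On any of the phase spaces we abbreviate $\ell^1_\theta=\ell^1(e^{\theta M})$.

\subsection{Functional equation}
For a tuple $x_F$ of nonzero complex numbers, define a matrix on the phases of $\bm P^F$ by
\[
\bm P_F(x_F)(z,z')=\sum_{s\in\Z^F}\bm P^F\big((0,z),(s,z')\big)\prod_{i\in F}x_i^{s_i}.
\]
Let $\Pi_i(x)=\sum_{k\ge0}x^k\,\pi|_{n_i=k}$. By \eqref{theta0}, this $\ell^1$-valued function is holomorphic for $h_i(x)<2\theta_0$. Multiplying $\pi=\pi\bm P$ by $x^{n_i}$ and summing gives
\begin{equation}\label{funct}
\Pi_i(x)\big(\bm I-\bm P_{\{i\}}(x)\big)=\sum_{k<b}x^k\,\pi|_{n_i=k}\big(\bm P_{i,k}(x)-\bm P_{\{i\}}(x)\big).
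\end{equation}
Here $\bm P_{i,k}(x)$ is defined like $\bm P_{\{i\}}(x)$, from the transitions out of the states with $n_i=k$.

\subsection{Zeros of the kernels}
\begin{lem}\label{kernel}
Let $F=\{i\}\cup K$ with $i\notin K$, where $K$ may be empty. Let $\xi=(\xi_j)_{j\in K}$ have heights $\theta_j=h_j(\xi_j)>\theta_0$, and let $\theta_*$ be the largest of $\theta_0$ and these heights. There is a set $\mathcal Z_i(\xi)\subset\C$ of at most $c_0$ points, with $c_0$ depending only on the walk, such that:
\begin{itemize}
\item[i)] $h_i(x)>\delta+\sum_{j\in K}\theta_j$ for all $x\in\mathcal Z_i(\xi)$;
\item[ii)] for each $\theta>\theta_*$, the inverse of $\bm I-\bm P_F(x,\xi)$ on $\ell^1_\theta$ is meromorphic in the annulus $\max(\theta_*,\theta-\delta)<h_i(x)<\theta+\delta$, with all its poles in $\mathcal Z_i(\xi)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\bm P_F(x,\xi)=\bm A'+\bm A''$, where $\bm A'$ keeps the rows in $D$ and $\bm A''$ the other rows. Both are dominated entrywise by $\bar{\bm P}=\bm P_F(|x|,|\xi|)$. Let $\theta\ge\theta_*$ and $|h_i(x)-\theta|\le\delta$. By Lemma \ref{diss} iii) and ii), the weighted sum of a row $z\notin D$ of $\bar{\bm P}^T$ is at most
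\[
\E_z\exp\Big(h_i(x)\sigma_i+\sum_{j\in K}\theta_j\sigma_j+\theta\sigma_l\Big)\le e^{\delta Tb}\,\E_z e^{-\theta\eta\one_{\mathcal G}/2}\le\lambda .
\]
(The superscript $T$ always denotes a power.) Hence $\|(\bm A'')^T\|\le\lambda$ on $\ell^1_\theta$, and $\bm N=\sum_{t\ge0}(\bm A'')^t$ converges and is holomorphic in $x$. We have
\[
\bm I-\bm P_F(x,\xi)=(\bm I-\bm A'\bm N)(\bm I-\bm A'').
\]
The rows of $\bm A'\bm N$ outside $D$ vanish. Let $\bm C(x)$ be its $D\times D$ block, and put $\Delta(x)=\det(\bm I-\bm C(x))$. By Cramer's rule, $\bm I-\bm P_F(x,\xi)$ is invertible where $\Delta(x)\ne0$, and its inverse is a holomorphic function divided by $\Delta(x)$. We define $\mathcal Z_i(\xi)$ as the set of zeros of $\Delta$ with $h_i(x)>\theta_*$.

The entries of $\bm C(x)$ are sums over excursions from $D$ to $D$, so they do not depend on $\theta$. By the estimate above they are Laurent series in $x$ that converge absolutely for $h_i(x)>\theta_*-\delta$. During an excursion $Y^i$ can increase only in the first step, and $0\le M\le3Tb$ at both ends. So all exponents of $x$ are at most $m_0=(3T+2)b/a_i$. Consequently $\Delta$ has at infinity at worst a pole, of order at most $m_0|D|$.

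We claim that $\bm C(x)$ has spectral radius less than $1$ whenever
\begin{equation}\label{range}
\theta_*\le h_i(x)\le\max\Big(\theta_*,\ \delta+\sum_{j\in K}\theta_j\Big).
\end{equation}
On $D\times D$ we have $\sum_k|\bm C(x)|^k\le\sum_t\bar{\bm P}^t$ entrywise, so it suffices that the latter sum has finite entries. If $K=\emptyset$, then \eqref{range} means $h_i(x)=\theta_0$, and \eqref{theta0} applies. If $K\neq\emptyset$, consider the affine function $h\mapsto h\sigma_i+\sum_{j\in K}\theta_j\sigma_j$. At $h=\theta_*$ it is at most $-\theta_0\eta\one_{\mathcal G}/2$, by Lemma \ref{diss} ii) for the pair formed by $i$ and a $j\in K$ of maximal height. At $h=\sum_j\theta_j$ it equals $\sum_j\theta_j(\sigma_i+\sigma_j)$ and obeys the same bound. The bound therefore holds in between, and increasing $h$ by up to $\delta$ adds at most $\delta Tb$. Thus $\|\bar{\bm P}^T\|\le\lambda$ on unweighted $\ell^1$, which proves the claim.

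The claim gives i). It also gives $\Delta\not\equiv0$, and hence ii). Finally, the homotopy $\det(\bm I-t\bm C(x))$, $0\le t\le1$, shows that $\Delta$ has winding number zero on the circle $h_i(x)=\theta_*$. By the argument principle it has at most $m_0|D|$ zeros outside this circle.
\end{proof}

\subsection{Simultaneous removal of poles}
Call $\theta>\theta_0$ \emph{regular} if every $\Pi_i$ continues meromorphically, with values in $\ell^1$, to a neighbourhood of the disc $h_i(x)\le\theta$, and has no pole on its boundary. In that case let $p_i$ be the monic polynomial whose roots are the poles in the disc, with their multiplicities. Extend functions on the orthant by zero, and let $S_i$ be the shift that multiplies generating functions by $x_i$. For a set $F$ of coordinates put
\[
u_F=\prod_{i\in F}p_i(S_i)\,\pi,\qquad w_F(n)=\exp\Big(\theta\sum_{i\in F}a_in_i\Big).
\]

\begin{lem}\label{removal}
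If $\theta$ is regular, then $u_F\in\ell^1(w_F)$ for every $F$.
\end{lem}

\begin{proof}
For $|F|=1$ this follows from Cauchy's estimates for $p_i\Pi_i$. Let $|F|\ge2$ and use induction.

The vector $\pi-\pi\bm P^F$ vanishes where $n_i\ge2b$ for all $i\in F$, and $\bm P^F$ commutes with $S_i$ for $i\in F$. So $g=u_F-u_F\bm P^F$ is supported where $\min_{i\in F}n_i\le c$, for some $c$. Hence $|g|\le|v|+|v|\bm P^F$, where $v$ is the restriction of $u_F$ to the union of the slabs $n_i\le c+b$, $i\in F$. On the $i$-th slab $w_F$ is bounded by a multiple of $w_{F\setminus\{i\}}$, and $u_F=p_i(S_i)u_{F\setminus\{i\}}$ belongs to $\ell^1(w_{F\setminus\{i\}})$. Therefore $g\in\ell^1(w_F)$.

By Lemma \ref{diss} ii), the norm of $(\bm P^F)^T$ on $\ell^1(w_F)$ is at most $\lambda$. In the identity
\[
u_F=\sum_{t<N}g(\bm P^F)^t+u_F(\bm P^F)^N
\]
the sum thus converges in $\ell^1(w_F)$. The entries of $(\bm P^F)^N$ are at most $1$ and tend to zero, and $u_F\in\ell^1$. So the last term tends to zero pointwise, by dominated convergence.
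\end{proof}

\section{Invariant measure properties}\label{properties}
We now solve \eqref{funct} in a space that contains the slowly decaying terms found so far, together with rapidly decaying remainders. Each application extends the domain of the $\Pi_i$ by a fixed height.

\begin{prop}\label{cont}
Every $\Pi_i$ continues to a meromorphic function on $\C$ with values in $\ell^1_{\theta_0}$. Each of its poles lies in $\mathcal Z_i(\xi)$ for some possibly empty tuple $\xi=(\xi_j)_{j\in K}$, $i\notin K$, in which $\xi_j$ is a pole of $\Pi_j$.
\end{prop}

\begin{proof}
Let $\theta$ be regular. We continue $\Pi_1$ to $h_1(x)<\theta+\delta$. The other directions are treated in the same way.

\emph{Step 1: the space.} For $j\ge2$ let $r_j=e^{\theta a_j}$, and let $V_j$ be the space of coefficient sequences of the functions $q/p_j$ with $\deg q<\deg p_j$. It has the basis $n^m\xi^{-n}$, where $\xi$ is a root of $p_j$ and $m$ is less than its multiplicity. For $K\subseteq\{2,\dots,d\}$, with $J=\{2,\dots,d\}\setminus K$, put
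\[
W_K=\Big(\bigotimes_{j\in K}V_j\Big)\otimes\ell^1_\theta(\Z_+^J\times E),\qquad W=\bigoplus_KW_K .
\]
These are spaces of functions on $\Z_+^{d-1}\times E$. The roots of $p_j$ lie in $|x|<r_j$, so $V_j\cap\ell^1(r_j^n)=\{0\}$. Applying this to one variable at a time shows that the sum is direct. We give $W$ the sum norm. It is a Banach space, and it embeds continuously in $\ell^1_{\theta_0}$ because all roots have height greater than $\theta_0$.

\emph{Step 2: $\Pi_1$ takes values in $W$.} Identify sequences with power series. For $|\xi|<r_j$, the maps $f\mapsto f(\xi)$ and $f\mapsto(f(x)-f(\xi))/(x-\xi)$ are bounded on $\ell^1(r_j^n)$. By iteration, division by $p_j$ is the sum of a bounded map from $\ell^1(r_j^n)$ to $V_j$ and a bounded map from $\ell^1(r_j^n)$ to itself. Apply this in each variable, and use $M\le\sum_{j\in J}a_jn_j$. It follows that division by $p_2(x_2)\cdots p_d(x_d)$ maps $\ell^1(w_{\{2,\dots,d\}})$ boundedly into $W$.

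Lemma \ref{removal} with $F=\{1,\dots,d\}$ now shows that $p_1\Pi_1$ is a holomorphic $W$-valued function for $h_1(x)<\theta$. As $p_1(0)\ne0$, all the vectors $\pi|_{n_1=k}$ lie in $W$.

\emph{Step 3: triangular form.} By homogeneity, the transition probabilities of $\bm P^{\{1\}}$ are linear combinations of products $\prod_{j\ge2}\chi_j(n_j)$, where $\chi_j$ is either $1$ or the indicator of one of the points $0,\dots,b-1$. Hence $\bm P_{\{1\}}(x)$ is a finite sum of operators of the following form: multiply by $x^{s_1}\prod_j\chi_j$, translate by $(s_j)_{j\ge2}$, restrict to the orthant, and apply a matrix on $E$. The same holds for $\bm P_{1,k}(x)$.

Consider the action of such an operator on $W_K$. In the variables of $J$ it is bounded on $\ell^1_\theta$. In a variable $j\in K$ it sends $v\in V_j$ to a sequence supported in $[0,2b)$ if $\chi_j\ne1$, and to $\tilde S_j^{s_j}v$ plus such a sequence if $\chi_j=1$. Here $\tilde S_j$ is the shift on $V_j$, whose elements are regarded as functions on $\Z$. So all these operators map $W_K$ boundedly into $\bigoplus_{K'\subseteq K}W_{K'}$.

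Only the terms with $\chi_j=1$ for all $j\in K$ contribute to the diagonal block of $\bm P_{\{1\}}(x)$ on $W_K$, and these terms make up the transitions of $\bm P^{\{1\}\cup K}$. That block is therefore $\bm P_{\{1\}\cup K}(x,(\tilde S_j)_{j\in K})$. In the basis of Step 1, $\tilde S_j$ is triangular with the roots of $p_j$ on its diagonal. We conclude that $\bm I-\bm P_{\{1\}}(x)$ acts on $W$ as a finite block triangular matrix, holomorphic in $x\neq0$, with diagonal blocks
\[
\bm I-\bm P_{\{1\}\cup K}(x,\xi)\ \text{ on }\ell^1_\theta,\qquad p_j(\xi_j)=0\ \text{ for }j\in K .
\]

\emph{Step 4: continuation.} Finitely many tuples $\xi$ occur, and each has $\theta_*<\theta$. By Lemma \ref{kernel} there is a $\theta'<\theta$ such that the inverse of $\bm I-\bm P_{\{1\}}(x)$ on $W$ is meromorphic for $\theta'<h_1(x)<\theta+\delta$, with poles in the sets $\mathcal Z_1(\xi)$. The right side of \eqref{funct} is a Laurent polynomial with coefficients in $W$. By Step 2 and the identity theorem, \eqref{funct} holds in $W$ for $\theta'<h_1(x)<\theta$. Solving it continues $\Pi_1$ to $h_1(x)<\theta+\delta$, with values in $W\subseteq\ell^1_{\theta_0}$ and with new poles as asserted.

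The value $3\theta_0/2$ is regular, and there are no poles up to this height. Poles are isolated, so each regular $\theta$ is followed by a regular value in $(\theta+\delta/2,\theta+\delta)$. Iteration completes the proof.
\end{proof}

\begin{remark}
The rule that produces new poles from old ones extends the recursion of the compensation approach. For $d=2$ and $|E|=1$, the equation $\Delta=0$ with $K\ne\emptyset$ is the usual kernel equation, while $K=\emptyset$ supplies the starting values.
\end{remark}

\begin{cor}\label{count}
There is a $t>0$ such that $\sum_i\sum_xe^{-th_i(x)}\le1$, where $x$ runs over the distinct poles of $\Pi_i$.
\end{cor}

\begin{proof}
Choose $t>0$ with $c_0d\,2^{d-1}e^{-t\delta}\le1$, and let $\Sigma(H)$ be the part of the sum with heights at most $H$. Proposition \ref{cont} and Lemma \ref{kernel} i) give
\[
\Sigma(H+\delta)\le c_0d\,e^{-t\delta}\big(1+\Sigma(H)\big)^{d-1}.
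\]
Since $\Sigma(0)=0$, induction yields $\Sigma(k\delta)\le1$ for all $k$.
\end{proof}

\begin{defn}[Spectrum under $\bm\pi_1$]
Let $\mathcal X$ be the space $\ell^1(e^{\theta_0M})$ on the states of one level, with $M=\max_{j\ge2}a_jn_j$. The resolvent under $\bm\pi_1$ is
\[
\bm r(\alpha)=\sum_{k\ge1}\alpha^{-k}\bm\pi_k=\bm\pi_1(\alpha\bm I-\bm R)^{-1},\qquad|\alpha|\text{ large}.
\]
The spectrum of $\bm R$ under $\bm\pi_1$ is the set of singularities of its continuation.
\end{defn}

\begin{thm}\label{main}
Consider a stable walk on $\Z_+^d\times E$ that satisfies Conditions \ref{cond}. Then $\bm R$ is a bounded operator on $\mathcal X$, and the following hold.
\begin{itemize}
\item[i)] The resolvent $\bm r$ continues to a meromorphic $\mathcal X$-valued function on $\C\setminus\{0\}$. Thus the nonzero spectrum under $\bm\pi_1$ is a set $\mathcal A$ of poles. It lies in the open unit disc and can accumulate only at $0$.
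\item[ii)] Every $\alpha\in\mathcal A$ is an eigenvalue of $\bm R$. If $\sum_{j=1}^{m_\alpha}(\zeta-\alpha)^{-j}\bm p_{\alpha,j}$ is the principal part of $\bm r(\zeta)$ at $\alpha$, then $\bm p_{\alpha,j}(\bm R-\alpha\bm I)=\bm p_{\alpha,j+1}$, where $\bm p_{\alpha,m_\alpha+1}=0$.
\item[iii)] There is a $\kappa<\infty$ with $\sum_{\alpha\in\mathcal A}|\alpha|^\kappa\le1$. In particular, at most $\varepsilon^{-\kappa}$ points of $\mathcal A$ have modulus at least $\varepsilon$.
\item[iv)] For every $\varepsilon>0$, in the norm of $\mathcal X$ and as $k\to\infty$,
\[
\bm\pi_{k+1}=\sum_{\alpha\in\mathcal A,\ |\alpha|\ge\varepsilon}\ \sum_{j=1}^{m_\alpha}\binom{k}{j-1}\alpha^{k-j+1}\bm p_{\alpha,j}+O(\varepsilon^k).
\]
\item[v)] Each generating function $\sum_n\pi(n,e)x_1^{n_1}\cdots x_d^{n_d}$ continues meromorphically to $\C^d$. Its poles lie on a locally finite family of hyperplanes $x_i=\mathrm{const}$.
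\end{itemize}
\end{thm}

\begin{proof}
The entries of $\bm R$ are at most the corresponding expected numbers of visits of $\bm P^{\{1\}}$. Moreover, $n_1$ is larger on level $2$ than on level $1$. So the weighted row sums of $\bm R$ are bounded by the supremum in \eqref{theta0}, and $\bm R$ is bounded on $\mathcal X$.

For $0\le j<b$ we have
\[
\sum_{k\ge0}x^{kb}\,\pi|_{n_1=kb+j}=\frac1b\sum_{\omega^b=1}(\omega x)^{-j}\,\Pi_1(\omega x).
\]
By Proposition \ref{cont}, the right side is meromorphic on $\C$. It is invariant under $x\mapsto\omega x$, and hence a meromorphic function of $x^b=1/\alpha$. This proves i), and shows that every $\alpha\in\mathcal A$ equals $x^{-b}$ for a pole $x$ of $\Pi_1$. Corollary \ref{count} then gives iii), with $\kappa=t/(a_1b)$.

By \eqref{mg}, the identity $\bm r(\zeta)(\zeta\bm I-\bm R)=\bm\pi_1$ holds for large $|\zeta|$. It persists under continuation because $\bm R$ is bounded. Comparing principal parts gives ii). For iv), write $\bm\pi_{k+1}=(2\pi\mathrm i)^{-1}\oint\zeta^k\bm r(\zeta)\,d\zeta$ over a large circle, and shrink the circle to a radius slightly less than $\varepsilon$.

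Finally, by Lemma \ref{removal}, the generating function multiplied by $p_1(x_1)\cdots p_d(x_d)$ is holomorphic in the polydisc $h_i(x_i)<\theta$, $1\le i\le d$. There are arbitrarily large regular $\theta$, and v) follows.
\end{proof}

\begin{remark}
If $\mathcal A$ is infinite, as in \cite{KP}, then $0$ is also a singularity of $\bm r$. Parts i) and ii) thus contain \cite[Theorem 5.1]{KP}. In our larger class $\mathcal A$ may also be finite.
\end{remark}

\section{Necessity of the forbidden steps in the plane}\label{necessity}
Special boundary rates can give a product-form even when forbidden steps are present, as in Jackson networks. The natural question is therefore which interior rates guarantee a discrete spectrum for \emph{all} boundary rates. We answer it in the plane, using the classical exponential change of measure and cyclic rearrangement of paths, cf.\ \cite[Chapter XII]{Feller}.

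\begin{thm}\label{converse}
Let $d=2$ and $|E|=1$. Let $(q_{s,t})$ be finitely supported rates whose support spans $\mathbb R^2$ and contains a step with $s>0$ and a step with $t>0$. Suppose that the mean step has a negative coordinate. The following are equivalent:
\begin{itemize}
\item[a)] there are $a_1,a_2>0$ with $a_1s+a_2t\le0$ on the support;
\item[b)] for every $b$, every stable walk that satisfies the step size and homogeneity conditions and has rates $(q_{s,t})$ on $\{n_1,n_2\ge b\}$, and both choices of the level, all entries of $\bm r$ continue meromorphically to $\C\setminus\{0\}$.
\end{itemize}
\end{thm}

\begin{proof}
Under a), dissipation holds because the support spans the plane. So Theorem \ref{main} gives b). Suppose now that a) fails, and normalise the rates to sum to one.

\emph{Step 1: change of measure.} The convex cone generated by the steps meets the open positive quadrant. Otherwise a separating line would give a nonzero $(a_1,a_2)\ge0$ with $a_1s+a_2t\le0$ on the support, and both weights would be positive by assumption. The cone has interior points, so it contains a point of the open quadrant that is not collinear with the mean step. The segment from this point to the mean step leaves the quadrant away from the origin. After exchanging the coordinates if necessary, we conclude that the mean vertical step is negative and that some convex combination of steps equals $(c,0)$ with $c>0$.

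Let $\phi(u,v)=\sum q_{s,t}e^{us+vt}$. Vertical steps of both signs occur, so $\psi(u)=\min_v\phi(u,v)$ is attained. It is convex and continuous, and $\psi(0)<1$. Also $\psi(u)\ge q_{\min}e^{cu}$, where $q_{\min}$ is the least positive rate. Choose $u_*>0$ with $\psi(u_*)=1$, and let $v_*$ be the minimiser. The probabilities $\tilde q_{s,t}=q_{s,t}e^{u_*s+v_*t}$ have mean step $(\tilde\mu,0)$. By convexity $1>\psi(0)\ge1-u_*\tilde\mu$, so $\tilde\mu>0$.

\emph{Step 2: arches.} Call a finite path an \emph{arch} if it ends at its initial height, never goes below it, and has positive horizontal displacement. For $\gamma>0$, let $c_N(\gamma)$ be the sum over arches of length $N$ of their $\tilde q$-probability times $e^{\gamma\cdot\text{displacement}}$. Let $\beta_N$ be the $\tilde q$-probability that $N$ steps have vertical sum $0$ and horizontal sum at least $\tilde\mu N/2$. The centred vertical walk is recurrent, and the horizontal requirement fails with exponentially small probability. Hence $\sum_N\beta_N=\infty$, and $\beta_N\ge N^{-2}$ infinitely often. Each path counted by $\beta_N$ becomes an arch when it is cyclically shifted to start at a lowest point. Therefore
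\[
c_N(\gamma)\ge N^{-1}e^{\gamma\tilde\mu N/2}\beta_N ,
\]
and for every $\gamma>0$ there is an $N$ with $c_N(\gamma)>1$.

\emph{Step 3: the walk.} Let $b_0$ bound the coordinates of the steps. Fix one arch, of length $N_0$, and put $b=b_0(N_0+1)$. Use the rates $(q_{s,t})$ on $\mathcal O=\{n_1,n_2\ge b_0\}$. From the origin jump to $(b,b)$ at rate $1$. From the other states outside $\mathcal O$, at rate $1$, lower $n_2$ by one if $n_2>0$, and lower $n_1$ by one otherwise. The exit time from $\mathcal O$ has a finite mean, so this walk is stable and belongs to the class in b).

For $n\ge b_0$, the number $\pi(n,b)e^{u_*n}$ is a constant multiple of $\tilde g(n)$, the expected number of visits of the $\tilde q$-walk from $(b,b)$ to $(n,b)$ before it leaves $\mathcal O$. From height $b$, at most $b$ repetitions of a downward step lead out of $\mathcal O$. So $\sum_n\tilde g(n)<\infty$.

Now let $\gamma>0$ and take $N$ with $c_N(\gamma)>1$. By repeating the fixed arch, the walk reaches a state $(n,b)$ with $n\ge b_0(N+1)$ without leaving $\mathcal O$. From there, every concatenation of arches of length $N$ stays in $\mathcal O$. Hence $\sum_n\tilde g(n)e^{\gamma n}$ is at least a positive multiple of $\sum_jc_N(\gamma)^j=\infty$.

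Thus $\sum_n\pi(n,b)x^n$ has radius of convergence $e^{u_*}$ and is bounded in its disc of convergence. It cannot be meromorphic on $\C$. This series is a polynomial plus a combination of $b$ entries of $\bm r(x^{-b})$ with monomial coefficients, so b) fails.
\end{proof}

\section{Example: a divergent series of product-forms}\label{example}
Consider the following discrete time nearest neighbour walk in the quadrant, with background states $\mathsf A,\mathsf B_0,\mathsf B_1,\mathsf C$. Every random choice is made with a fair coin.
\begin{description}
\item[In $\mathsf A$:] if $n_1\ge1$, take the step $(-1,1)$ or the step $(-1,0)$. If $n_1=0$, switch to $\mathsf B_0$.
\item[In $\mathsf B_j$:] if $n_2\ge1$, either take the step $(1,-1)$ and switch to $\mathsf B_{1-j}$, or take the step $(0,-1)$. If $n_2=0$, take the step $(j,0)$ and switch to $\mathsf C$.
\item[In $\mathsf C$:] if $n_2\ge1$, take the step $(0,-1)$. If $n_2=0$, take the step $(1,0)$ and either remain in $\mathsf C$ or switch to $\mathsf A$.
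\end{description}
Conditions \ref{cond} hold with $b=L=a_1=a_2=1$, and $(0,0,\mathsf A)$ is accessible from every state. The phase process of $\bm P^{\{1\}}$ has no stationary distribution. The recurrent phases of $\bm P^{\{2\}}$ are the absorbing phases $(n_1,\mathsf C)$, with drift $-1$. By Proposition \ref{stab} the walk is stable.

\begin{prop}
For this walk, $\sum_{\alpha\in\mathcal A}|\alpha|^{1/2}=\infty$. Moreover, the series obtained by setting $\varepsilon=0$ in Theorem \ref{main} iv) diverges for every $k$.
\end{prop}

\begin{proof}
Let $f$ be the equilibrium generating function of $n_1$ at the entrances into $\mathsf A$. It is proportional to $x\sum_n\pi(n,0,\mathsf C)x^n$. So it is meromorphic on $\C$, and the reciprocals of its poles lie in $\mathcal A$. Between two entrances, each unit of $n_1$ survives with probability $1/4$. The result is rounded up to an even number, and an independent variable with generating function $x/(2-x)$ is added. Hence
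\[
f(x)=\frac{x}{2(2-x)}\Big[(1+x)f\Big(\frac{3+x}4\Big)+(1-x)f\Big(\frac{3-x}4\Big)\Big].
\]
Every pole $x\ne2$ therefore equals $\pm(4\xi-3)$ for a pole $\xi$ of smaller modulus. So all poles descend from $2$, and they are integers of modulus at least $2$. The point $2$ is a simple pole, since $3f(5/4)>f(1/4)$.

The two arguments on the right add up to $3/2$, so at most one of them is a pole, and no cancellation occurs. Thus each pole $\xi$ produces two simple poles $x=\pm(4\xi-3)$, and each $x$ determines its $\xi$. Their residues satisfy
\[
|\mathrm{Res}_xf|\ge\frac{2|x|(|x|-1)}{|x|+2}\,|\mathrm{Res}_\xi f|\ge(|x|-1)\,|\mathrm{Res}_\xi f| .
\]
By induction, generation $m$ consists of $2^m$ distinct poles with $4^m+1\le|x|\le3\cdot4^m-1$. This gives the first assertion. The residues in generation $m$ are at least $4^{m(m+1)/2}|\mathrm{Res}_2f|$ in modulus. So the terms $x^{-n}\,\mathrm{Res}_xf$ are unbounded for every fixed $n$, which gives the second.
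\end{proof}

In the class of \cite{KP} the eigenvalues decrease geometrically, so every positive power of them is summable. The example shows that this property and the representation \eqref{KPformula} can both fail under Conditions \ref{cond}.

\section{Conclusions and future work}\label{conclusions}
For stable walks that satisfy Conditions \ref{cond}, the spectrum of $\bm R$ under $\bm\pi_1$ is discrete away from $0$ in every dimension. This requires neither nearest neighbour steps, nor the projection property, nor a convergent series of product-forms. In the plane, under the hypotheses of Theorem \ref{converse}, the restriction on the steps is the exact condition for this to hold under all stable boundary behaviours.

We have not proved a converse for $d\ge3$ or for modulated walks. It also remains to determine the best exponent $\kappa$ for a given walk, and to characterise the walks for which the expansion of Theorem \ref{main} converges.

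\end{document}
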